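# Coalescence of Optimal Interpolation Points in Parameter Recovery for Systems with an LFT Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many distinct points an optimal set of tangential interpolations uses, when the parameters of a stable system with a linear fractional structure are to be recovered from it. The interpolations are estimated, in white noise, from the steady state response to an input of unit energy. The input generator has order at most $n$, and its eigenvalues have a prescribed real part $\sigma\neq0$. The parameter sensitivities are assumed strictly proper and linearly independent, with joint McMillan degree $N$. It is proved that an optimal generator has at most $4N-3$ distinct eigenvalues, however large $n$ is, and that linear growth in $N$ is unavoidable. For $\sigma>0$ and large $n$, every D- or A-optimal design uses derivatives of an order proportional to $n$. In that case, and under nondegeneracy conditions, the loss relative to the best multisine is shown to be asymptotic to $J_*/n^2$, with a variational formula for $J_*$. If in addition the only optimal multisine frequency is a single $\omega_0>\sigma$, then for all large even $n$ the optimal generator is exactly one real Jordan block.

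**Index Terms**—experiment design, linear fractional transformation, parameter recovery, tangential interpolation.

## I. Introduction

When a linear time invariant system is driven by an autonomous linear generator, its steady state response encodes tangential interpolations of its transfer function matrix (TFM) [1], [2]. The eigenvalues of the generator are the interpolation points. A simple eigenvalue yields a value of the TFM, while a Jordan block also yields derivatives. Zhou and Li [3] study recovery of system parameters from such data, when the system matrices depend on the parameters through a linear fractional transformation (LFT).

Their simulation contains a curious observation. With the real part of the points fixed, a random search for the best two frequencies returned the nearly equal values $4.4179$ and $4.5306$ rad/s. They suggest that this reflects the value of derivative information, and leave a theoretical account of that value to further work. The observation raises a sharper question. If the generator is allowed more and more states, how many different points does the best generator use?

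On the imaginary axis the answer is classical. Sinusoids of different frequencies are orthogonal, so the information matrix is a convex combination of single frequency contributions. Boundedly many frequencies then suffice, and derivatives play no role [4], [5]. In statistics, bounds of this kind are known as the de la Garza phenomenon [6]. Off the axis, the components of the input are not orthogonal, the information is not additive, and this argument is unavailable. For this situation, [7] computes the Fisher information of a single complex frequency excitation of an oscillator, and [8] treats optimal recovery from values at given points. Neither optimizes a configuration of points with multiplicities.

The closest precedents for exact coalescence appear to be two scalar extremal problems. Pták [9] showed that, among $n\times n$ contractions with a given bound on the spectral radius, the norm of the $n$th power is maximized by a matrix with one eigenvalue. Borwein [10] found repeated poles in best approximation of $e^{-x}$ by rational functions with real poles.

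This paper treats plants with any number of inputs, outputs and parameters. It assumes stability, white measurement noise, and strictly proper, linearly independent sensitivities of McMillan degree $N$. For generators of order at most $n$ with eigenvalues on a line $\operatorname{Re}s=\sigma\ne0$, every design whose information matrix cannot be strictly improved is shown to have at most $4N-3$ distinct points. For $\sigma>0$, the D- and A-criteria and large $n$, an optimal generator nevertheless uses at least $n-1$ states, so its points must coincide. Under further nondegeneracy conditions, their limiting distribution and the accuracy attained are characterized.

Three earlier ideas enter the proofs. These are the reading of stationarity as an interpolation condition [11], the evaluation of an all-pass function at a Hamiltonian matrix [12], and the $\pi^2/n^2$ law for extreme eigenvalues of Toeplitz matrices [13]. The new step is that the stationarity conditions of all the points reduce to one polynomial equation, whose degree does not depend on the order of the generator.

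Section II formulates the problem. Section III bounds the number of points, and Section IV shows that derivatives are needed. Section V describes optimal generators of high order. An example is worked out in Section VI, and Section VII concludes. All proofs are collected in an appendix.

Throughout, $j=\sqrt{-1}$, and $\bullet^T$ and $\bullet^*$ denote the transpose and the conjugate transpose. $|\bullet|$ is the Euclidean norm, and $\|\bullet\|$ the $L_2$ norm of a signal or the induced norm of a matrix. $X\succ Y$ ($X\succeq Y$) means that $X-Y$ is positive definite (semidefinite). For a finite sum $f(t)=\sum c\,t^ke^{\lambda t}/k!$, the symbol $\hat f(s)$ stands for $\sum c/(s-\lambda)^{k+1}$. In estimates, $c$ and $C$ are positive constants whose values may change.

## II. Problem Formulation and Preliminaries

As in [3], the plant $\mathbf\Sigma_p$ has the TFM $H(s,\theta)=C(\theta)[sI-A(\theta)]^{-1}B(\theta)+D(\theta)$, where

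$$
\begin{bmatrix}A(\theta)&B(\theta)\\C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xu}\\C_{yx}&D_{yu}\end{bmatrix}
+\begin{bmatrix}B_{xv}\\D_{yv}\end{bmatrix}[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}
$$

and $P(\theta)=P_0+\sum_{i=1}^{m_\theta}\theta_iP_i$. Fix a nominal value of $\theta$ and a real number $\sigma\neq0$. Put $S_i(s)=\partial H(s,\theta)/\partial\theta_i$. The following assumption is in force throughout.

**Assumption 1.** The matrix $I-P(\theta)D_{zv}$ is invertible. The matrix $A(\theta)$ is Hurwitz and has no eigenvalue with real part $\sigma$. The sensitivities $S_i$ are strictly proper and linearly independent over $\mathbb R$.

Let $(A_s,B_s,C_s)$ be a minimal realization of the $S_i$ stacked vertically. Denote its order by $N$, and put $F(s)=(sI-A_s)^{-1}B_s$. Each column of the stacked matrix has the common denominator $\det^2(sI-A(\theta))$. Hence the eigenvalues of $A_s$ are among those of $A(\theta)$, and $N\le2m_xm_u$ for a plant with $m_x$ states and $m_u$ inputs.

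**Definition 1.** A *design* is a nonzero real signal $u=\Pi\xi$ with $\dot\xi=\Xi\xi$, in which every eigenvalue of $\Xi$ has real part $\sigma$. The triple $(\Xi,\xi(0),\Pi)$ is taken to be minimal. Its dimension $m_\xi$ is the *order* of the design, and the roots of $p(s)=\det(sI-\Xi)$ are its *interpolation points*. The set of designs with $m_\xi\le n$ is denoted by $\mathcal U_n$.

By minimality, $p$ is the least common denominator of $\hat u$, and $\Xi$ has one Jordan block for each distinct eigenvalue. The right tangential interpolation matrix (RTIM) of [3] is

$$
\Gamma=C(\theta)X+D(\theta)\Pi,\qquad\text{where}\quad A(\theta)X+B(\theta)\Pi=X\Xi .
$$

At a point $\lambda$ of multiplicity $k$, it records the first $k$ Taylor coefficients of $H(s,\theta)\eta(s)$, for a vector polynomial $\eta$ with $\eta(\lambda)\ne0$. It thus involves the $(k-1)$th derivative of the TFM.

The steady state output is $\Gamma\xi(t)$. It is observed in white Gaussian noise of unit intensity on the half line $\mathbb T$ on which $u$ has finite energy:

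- For $\sigma>0$, $\mathbb T=(-\infty,0]$. Here $\Gamma\xi$ is the exact response of the plant started from rest in the remote past.
- For $\sigma<0$, $\mathbb T=[0,\infty)$. Here the model is an idealization that leaves out the transient.

The least squares estimate of $\Gamma$ has independent rows with covariance $W^{-1}$, where $W=\int_{\mathbb T}\xi\xi^Tdt$. With $\Gamma_i=\partial\Gamma/\partial\theta_i$, its Fisher information about $\theta$ per unit input energy is

$$
M(u)=\frac1{\|u\|^2}\left[\int_{\mathbb T}(\Gamma_i\xi)^T(\Gamma_k\xi)\,dt\right]_{i,k=1}^{m_\theta}.
$$

Unlike the entrywise relative errors simulated in [3], this error model does not depend on the coordinates of the generator. Note that $\Gamma_i\xi$ is the steady state response of $S_i$. These signals therefore stack to $C_sx_u$, where $x_u$ is the unique solution of $\dot x=A_sx+B_su$ whose exponents all have real part $\sigma$.

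Let $\Phi(M)$ be either $\ln\det M$ (the D-criterion) or $-\operatorname{tr}M^{-1}$ (the A-criterion), with $\Phi=-\infty$ at singular matrices. Put $\Phi_n=\sup_{u\in\mathcal U_n}\Phi(M(u))$.

**Definition 2.** A design $u\in\mathcal U_n$ with $M(u)\succ0$ is *undominated* in $\mathcal U_n$ if no $v\in\mathcal U_n$ satisfies $M(v)\succ M(u)$. It is *optimal* in $\mathcal U_n$ if $\Phi(M(u))=\Phi_n$.

An optimal design is undominated. So is a design with $M(u)\succ0$ that maximizes the smallest eigenvalue of $M$.

**Problem.** *Determine how many distinct interpolation points an undominated design can have, and whether an optimal design must use derivatives of the TFM.*

The Takenaka–Malmquist basis [14] will be needed in the following form.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_m$ have real part $\sigma$, with repetitions allowed. The functions $e_i$ given by*

$$
\hat e_i(s)=\frac{\sqrt{2|\sigma|}}{s-\lambda_i}\prod_{l<i}\frac{s+\bar\lambda_l}{s-\lambda_l}
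$$

*form an orthonormal basis, in $L_2(\mathbb T)$, of the kernel of $\prod_i(d/dt-\lambda_i)$. In this basis, $d/dt$ has an upper triangular matrix $T$, with diagonal entries $\lambda_i$ and all entries above the diagonal equal to $2\sigma$.*

The last statement follows from integration by parts, since $e_i(0)=\sqrt{2|\sigma|}$.

## III. Number of Distinct Interpolation Points

The main result holds for every order and for both signs of $\sigma$. A conjugate pair counts as two points.

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal U_n$ contain a design with nonsingular information matrix.*

1. *Every design that is undominated in $\mathcal U_n$ has at most $4N-3$ distinct interpolation points.*
2. *An optimal design exists. Moreover, if $u\in\mathcal U_n$ has $M(u)\succ0$ and more than $4N-3$ distinct points, then some undominated $v\in\mathcal U_n$ satisfies $M(v)\succ M(u)$.*

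A design with too many points can therefore be improved in every parameter direction at once, without additional energy or generator states. For a single input plant, the bound is at most $8m_x-3$.

The next result shows that the bound has the right order of growth.

**Theorem 2.** *For every $\sigma\ne0$, every even $N$ and every $n\ge N$, there is a single input plant satisfying Assumption 1, with sensitivities of McMillan degree $N$, for which every optimal design in $\mathcal U_n$ has at least $N$ distinct interpolation points.*

## IV. Necessity of Derivative Information

Theorem 1 alone does not force derivatives, since an optimal generator might leave most of its states unused. This possibility is now excluded for $\sigma>0$, the case in which no transient is neglected.

The benchmark is classical multisine design. For real $\omega$ and a unit vector $\eta\in\mathbb C^{m_u}$, put

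$$
M_{\omega,\eta}=\operatorname{Re}\left[\eta^*S_i(j\omega)^*S_k(j\omega)\eta\right]_{i,k=1}^{m_\theta}.
$$

Let $\mathcal M$ be the convex hull of these matrices and the zero matrix. It is compact. By linear independence of the $S_i$, it contains a positive definite matrix. The strictly concave function $\Phi$ therefore has a unique maximizer $M_\infty$ on $\mathcal M$. Write $\Phi_\infty=\Phi(M_\infty)$.

**Theorem 3.** *Let Assumption 1 hold and $\sigma>0$.*

1. *$\Phi_n<\Phi_\infty$ for every $n$, and $M(u_n)\to M_\infty$ for any sequence of optimal designs $u_n\in\mathcal U_n$.*
2. *For all large $n$, every optimal design in $\mathcal U_n$ has order at least $n-1$. Its generator therefore has a Jordan block of size at least $(n-1)/(4N-3)$.*
3. *For each $d>0$ there is a $c_d>0$ such that $\Phi(M(u))\le\Phi_\infty-c_d$ for every design, of any order, whose points are simple and at least $d$ apart.*

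Simple points can approximate a repeated one, but for large $n$ they never attain the optimum. If they are kept apart, as on a fixed frequency grid, a loss remains that no number of points removes.

## V. Structure of Optimal Generators of High Order

For a matrix $G\succeq0$ and a number $\gamma>0$, define

$$
Q=C_s^T(G\otimes I)C_s,\qquad
\mathcal H=\begin{bmatrix}A_s&\gamma^{-1}B_sB_s^T\\-Q&-A_s^T\end{bmatrix}.\tag{1}
$$

Let $Q_\infty$ and $\mathcal H_\infty$ correspond to $G_\infty=\nabla\Phi(M_\infty)$ and $\gamma_\infty=\operatorname{tr}(G_\infty M_\infty)$. Optimality of $M_\infty$ gives $\operatorname{tr}(G_\infty M_{\omega,\eta})\le\gamma_\infty$, that is,

$$
\Omega(\omega):=\gamma_\infty I-F(j\omega)^*Q_\infty F(j\omega)\succeq0.
$$

Every component $(\omega,\eta)$ of an optimal multisine satisfies $\Omega(\omega)\eta=0$. Let $\omega_1,\dots,\omega_L$ be the real zeros of $\det\Omega$, negative ones included. None of these objects depends on $\sigma$.

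**Assumption 2.** Every real zero of $\det\Omega$ has multiplicity two, the smallest possible.

The eigenvalues of $\Omega$ are nonnegative and can be chosen analytic in $\omega$ [15]. Under Assumption 2, the kernel of $\Omega(\omega_k)$ is therefore spanned by one unit vector $\eta_k$. Near $\omega_k$, the smallest eigenvalue equals $\kappa_k(\omega-\omega_k)^2+O(|\omega-\omega_k|^3)$ with $\kappa_k>0$.

Let $\mathcal W$ be the nonempty set of probability vectors $w$ that give equal weights to opposite frequencies and satisfy $\sum_kw_kM_{\omega_k,\eta_k}=M_\infty$. For a nonzero finite measure $\nu$ on $\mathbb R$, put

$$
\tau_k(\nu)=\int\frac{2\sigma\,d\nu(\omega)}{\sigma^2+(\omega-\omega_k)^2},\qquad
J(w,\nu)=\pi^2\sum_{k=1}^L\frac{\kappa_kw_k}{\tau_k(\nu)^2}.
$$

Let $J_*$ be the infimum of $J$ over $w\in\mathcal W$ and symmetric probability measures $\nu$. It is positive, since $\tau_k\le2/\sigma$.

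**Theorem 4.** *Let Assumptions 1 and 2 hold and $\sigma>0$. Then*

$$
\lim_{n\to\infty}n^2(\Phi_\infty-\Phi_n)=J_* .
$$

*Let $\lambda_i$ be the points of an optimal design in $\mathcal U_n$, listed with multiplicity, and put $\nu_n=n^{-1}\sum_i\delta_{\operatorname{Im}\lambda_i}$. Then the sequence $\nu_n$ is tight, and each of its weak limit points $\nu$ satisfies $J(w,\nu)=J_*$ for some $w\in\mathcal W$.*

For fixed $w$, minimization over $\nu$ is a convex problem. Its solution describes where the points gather and how the multiplicities are shared among these places.

For large $n$, the degree $N$ in Theorem 1 can also be replaced by $L$, which never exceeds $N$.

**Theorem 5.** *In addition to the hypotheses of Theorem 4, assume that $\mathcal H_\infty$ has no eigenvalue with real part $\sigma$. Then for all large $n$, every optimal design in $\mathcal U_n$ has at most $4L-3$ distinct interpolation points.*

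The additional hypothesis excludes at most $N$ values of $\sigma$. When the classical problem has a single frequency, the Jordan structure can be determined completely.

**Corollary 1.** *Under the hypotheses of Theorem 5, suppose that the real zeros of $\det\Omega$ are $\pm\omega_0$, with $\omega_0>\sigma$. Let $\kappa$ be their common curvature constant, and put $r=\sqrt{\omega_0^2+\sigma^2}$. Then for all large $n$, every optimal design in $\mathcal U_n$ satisfies*

$$
\det(sI-\Xi)=\left[(s-\sigma)^2+\varpi_n^2\right]^{\lfloor n/2\rfloor}(s-\sigma)^{\,n-2\lfloor n/2\rfloor}
$$

*for some $\varpi_n>0$. Moreover,*

$$
\varpi_n\to\varpi_*=\sqrt{2\omega_0r-r^2},\qquad
J_*=\frac{4\pi^2\kappa\,\sigma^2\omega_0^2}{(r+\omega_0)^2}.
$$

For even $n$, this is the $n$ dimensional version of the generator $\Xi^{[1]}$ in [3], namely one conjugate pair carrying as many derivatives as the order permits.

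## VI. An Illustrative Example

Consider recovery of a damping ratio and a natural frequency, as in [3], keeping only the mode that contains them:

$$
H(s,\theta)=\frac1{s^2+2\zeta_p\omega_ps+\omega_p^2},\qquad\zeta_p,\ \omega_p>0 .
$$

Take $\Phi=\ln\det$. A change of parameters only adds a constant to $\Phi$, so the two denominator coefficients may serve as parameters. The sensitivities are then $-sH^2$ and $-H^2$, and $N=4$.

Put $y=\omega^2$ and $\Delta(y)=(\omega_p^2-y)^2+4\zeta_p^2\omega_p^2y$. Then $M_{\omega,1}=\operatorname{diag}(y,1)/\Delta(y)^2$. The positive solution of $4y\Delta'(y)=\Delta(y)$ is

$$
y_0=\omega_0^2=\frac{\omega_p^2}7\left(3\beta+\sqrt{9\beta^2+7}\right),\qquad\beta=1-2\zeta_p^2 .
$$

For the candidate $M_\infty=M_{\omega_0,1}$, one finds

$$
\Omega(\omega)=2-\frac{\Delta(y_0)^2}{\Delta(y)^2}\left(1+\frac y{y_0}\right).
$$

The convex quadratic $\Delta(y)/\Delta(y_0)$ is tangent at $y_0$ to the concave function $\sqrt{(1+y/y_0)/2}$. Hence $\Omega\ge0$, and its only real zeros are double zeros at $\pm\omega_0$. By concavity of $\Phi$, the candidate is optimal. Assumption 2 holds, with $\kappa=16y_0/\Delta(y_0)+1/(2y_0)$.

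The matrix $\mathcal H_\infty$ has two eigenvalues in the open right half plane. Corollary 1 therefore applies to every $\sigma\in(0,\omega_0)$, with at most two exceptions.

With the values $\zeta_p=0.1$ and $\omega_p=5$ of [3], one obtains $\omega_0\approx4.9624$ and $\kappa\approx15.93$, and the only exception is $\sigma\approx0.71$. For $\sigma=\pm0.05$, no optimal design of any order has more than 13 distinct points. For $\sigma=0.05$ and large even $n$, it has exactly two, near $0.05\pm4.9624j$. Each has multiplicity $n/2$, and $n^2(\Phi_\infty-\Phi_n)$ tends to approximately $0.393$.

## VII. Concluding Remarks

Under white noise and an energy constraint, the number of distinct optimal interpolation points on a line $\operatorname{Re}s=\sigma\neq0$ is bounded in terms of the plant alone. For growing inputs and large orders, additional generator states are therefore spent on derivatives.

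Several issues remain open. The best constant in Theorem 1 lies between 1 and 4. The thresholds on $n$ in Sections IV and V are not explicit. For decaying inputs, a meaningful counterpart of those sections would have to include the transient. Finally, all designs here are local, in that they are optimized at a nominal parameter value.

## Appendix: Proof of Some Technical Results

Fix a design $u$ with $M(u)\succ0$ and a nonzero $G\succeq0$. Put $\gamma=\operatorname{tr}(GM(u))>0$, and take $Q$ and $\mathcal H$ from (1). For signals $v$ whose exponents have real part $\sigma$, define the complex linear functional

$$
\ell(v)=\int_{\mathbb T}\left(x_u^TQx_v-\gamma u^Tv\right)dt .
$$

The derivative of $\operatorname{tr}(GM(\cdot))$ at $u$, in a real direction $v$, is $2\ell(v)/\|u\|^2$. Put $b(s)=p(-s)/p(s)$. For $z\in\mathbb R^N$, put

$$
\rho(s)=\begin{bmatrix}z^T&0\end{bmatrix}(sI-\mathcal H)^{-1}\begin{bmatrix}0\\z\end{bmatrix}
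=-z^TF(s)\left[\gamma I-F(-s)^TQF(s)\right]^{-1}F(-s)^Tz .
$$

The second expression follows by block elimination, and shows that $\rho$ is even. If $z\ne0$, controllability gives $z^TF\not\equiv0$, so $\rho(j\omega)<0$ for large $\omega$.

**Lemma 2.** *Suppose that $\ell(v)=0$ whenever $p\hat v$ is a polynomial. Then there is a $z\in\mathbb R^N$ with the following properties.*

*(a) For every $v$, summing over the poles of $\hat v$,*

$$
\ell(v)=-\operatorname{sgn}(\sigma)\sum\operatorname{Res}\frac{z^TF(s)\hat v(s)}{b(s)} .
$$

*(b) $p(\mathcal H)\begin{bmatrix}x_u(0)\\0\end{bmatrix}+p(-\mathcal H)\begin{bmatrix}0\\z\end{bmatrix}=0$.*

*(c) If $\lambda$ is a root of $p$ of multiplicity $k$ and is not an eigenvalue of $\mathcal H$, then $z^TF(s)\hat u(s)/b(s)=\rho(s)+O((s-\lambda)^k)$ near $\lambda$.*

*(d) If $z=0$, then $m_\xi\le N$.*

**Proof.** Put $g(s)=F(-s)^TQ\hat x_u(s)-\gamma\hat u(s)$. For $\mu$ near the line $\operatorname{Re}s=\sigma$, the input $\eta e^{\mu t}$ has the steady state $F(\mu)\eta e^{\mu t}$. Integration gives

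$$
\ell(\eta e^{\mu t})=-\operatorname{sgn}(\sigma)\,\eta^Tg(-\mu).\tag{A1}
$$

Differentiation in $\mu$ and the hypothesis show that $g$ vanishes at every root of $p(-s)$, to at least the multiplicity of that root.

The remainder of $p(-s)z$ on left division by $sI+A_s^T$ is $p(A_s^T)z$, and $p(A_s^T)$ is invertible. Hence a real $z$ can be chosen so that the vector polynomial $Qp(s)\hat x_u(s)-p(-s)z$ has remainder zero. Then

$$
\hat q=-(sI+A_s^T)^{-1}(Q\hat x_u-bz)
$$

is strictly proper, $p\hat q$ is a polynomial, and

$$
g(s)-b(s)F(-s)^Tz=B_s^T\hat q(s)-\gamma\hat u(s).
$$

The right side is a polynomial of degree less than $m_\xi$, divided by $p$. The left side vanishes at the $m_\xi$ roots of $p(-s)$, counted with multiplicity. Both sides are therefore zero. Since $b(-s)=1/b(s)$, Equation (A1) and its derivatives in $\mu$ give (a).

Next, $\hat u=\gamma^{-1}B_s^T\hat q$ and $(sI-A_s)\hat x_u=B_s\hat u+x_u(0)$. Together with the definition of $\hat q$, these yield

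$$
(sI-\mathcal H)\begin{bmatrix}\hat x_u\\\hat q\end{bmatrix}=\begin{bmatrix}x_u(0)\\b(s)z\end{bmatrix}.\tag{A2}
$$

Multiplying by $p(s)$ and taking the remainder on left division by $sI-\mathcal H$ gives (b).

In the situation of (c), the function $z^T\hat x_u-b\rho$ is analytic at $\lambda$ by (A2). So is $\hat x_u-F\hat u=(sI-A_s)^{-1}x_u(0)$. Division by $b$ gives (c).

If $z=0$, then (A2) shows that $p$ divides $\chi(s)=\det(sI-\mathcal H)$. Since $\mathcal H$ is Hamiltonian, $\chi$ is even. The coprime polynomials $p(s)$ and $p(-s)$ then both divide $\chi$, which has degree $2N$. This gives (d). ◇

**Proof of Theorem 1.** *Part 1.* Let $u$ be undominated. Embed it in a smooth finite dimensional family in $\mathcal U_n$, by varying the numerator $p\hat u$ freely and by multiplying $\hat u$, for each distinct nonreal pair $\lambda,\bar\lambda$, by

$$
\frac{(s-\lambda)(s-\bar\lambda)}{(s-\lambda-j\varepsilon_\lambda)(s-\bar\lambda+j\varepsilon_\lambda)},\qquad\varepsilon_\lambda\in\mathbb R .
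$$

The range of the differential of $M$ on this family is a subspace that contains no positive definite matrix. By separation, it is orthogonal to some nonzero $G\succeq0$. For this $G$, the functional $\ell$ vanishes on all tangent directions, and Lemma 2 applies. If $z=0$, then $m_\xi\le N\le4N-3$. Assume from now on that $z\ne0$.

The tangent direction belonging to $\varepsilon_\lambda$ is $\hat v=j\hat u/(s-\lambda)-j\hat u/(s-\bar\lambda)$. The function $\hat u/b$ is analytic on the line. If $\chi(\lambda)\ne0$, parts (a) and (c) of Lemma 2 therefore give

$$
0=\ell(v)=2\operatorname{sgn}(\sigma)\operatorname{Im}\rho(\lambda).\tag{A3}
$$

The function $a=\chi\rho$ is an even real polynomial of degree at most $2N-2$. For real $\omega$, define

$$
\varphi(\omega)=\operatorname{Im}\left[a(\sigma+j\omega)\chi(\sigma-j\omega)\right].\tag{A4}
$$

This is an odd real polynomial of degree at most $4N-2$, and hence at most $4N-3$. Every interpolation point $\lambda=\sigma+j\omega$ gives a root $\omega$ of $\varphi$. This is immediate if $\omega=0$ or $\chi(\lambda)=0$, and follows from (A3) otherwise.

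It remains to show that $\varphi\not\equiv0$. Otherwise $\rho$ is real on the line, so $\rho(2\sigma-s)=\rho(s)$. Being even, $\rho$ then has period $2\sigma\ne0$. A periodic, strictly proper rational function is zero, which contradicts $z\ne0$.

*Part 2.* Consider any sequence of unit energy designs in $\mathcal U_n$. Pass to a subsequence along which the order is constant, and each point either converges or tends to infinity. List the convergent points first. They eventually form a set closed under conjugation. Expand the designs in the basis of Lemma 1, and pass to a further subsequence along which the coefficients converge. The terms that belong to the convergent points then tend to a real signal $v\in\mathcal U_n\cup\{0\}$ with $\|v\|\le1$.

For $\mu$ off the line, the triangular form of $T$ gives

$$
(T-\mu I)^{-1}\to\operatorname{diag}\{(T_0-\mu I)^{-1},\,0\},
$$

where $T_0$ is the matrix of Lemma 1 for the finite limit points. Each $S_i$ is a sum of constant matrices times positive powers of such $(s-\mu)^{-1}$. The information matrices therefore converge to $\|v\|^2M(v)\preceq M(v)$, or to zero if $v=0$.

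Applied to a maximizing sequence, this shows that $\Phi_n$ is attained. It also shows that there is a largest $t$ for which some $v\in\mathcal U_n$ satisfies $M(v)\succeq tM(u)$. Such a $v$ is undominated. If $u$ has more than $4N-3$ distinct points, then $t>1$ by Part 1. ◇

For an optimal design, the derivative of $\Phi(M(\cdot))$ vanishes on the family used in Part 1. Lemma 2 and the conclusions about $\varphi$ then hold with $G=\nabla\Phi(M(u))$. This choice is made for all optimal designs below.

**Proof of Theorem 2.** Let $m=N/2$ and $\alpha=|\sigma|+1$. Take the plant with $m$ outputs whose $k$th transfer function is

$$
\theta_k\left(\frac1{s+\alpha-jkR}+\frac1{s+\alpha+jkR}\right),\qquad k=1,\dots,m.
$$

It has a realization that is affine in $\theta$, it satisfies Assumption 1, and $M(u)$ is diagonal. Every pole $\mu$ has distance at least 1 from the line. The finite Neumann series of the triangular matrix $T-\mu I$ thus gives

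$$
\|(T-\mu I)^{-1}\|\le C\max_i|\lambda_i-\mu|^{-1},
$$

with $C$ depending only on $n$ and $\sigma$. Hence all entries of $M(u)$ are bounded, uniformly in $R$ and $u\in\mathcal U_n$. If no interpolation frequency lies within $R/3$ of $kR$, the same is true of $-kR$, and $M_{kk}(u)=O(R^{-2})$. The criterion values of such designs tend uniformly to $-\infty$ as $R\to\infty$.

On the other hand, the design $e^{\sigma t}\sum_k\cos(kRt)$ has order $N$, and its information matrix tends to $I/[m(\sigma+\alpha)^2]$. For large $R$, an optimal design must therefore have a frequency within $R/3$ of each of the $N$ numbers $\pm kR$. ◇

From now on $\sigma>0$. Extend a unit energy design by zero to $t>0$. Parseval's identity gives

$$
M(u)=\widetilde M(u)-M^+(u),\qquad
\widetilde M(u)=\frac1{2\pi}\int\operatorname{Re}\left[\hat u^*S_i^*S_k\hat u\right]_{i,k}d\omega\in\mathcal M,
$$

where the integrand is evaluated at $j\omega$. The matrix $M^+(u)\succeq0$ comes from the free response after $t=0$, and $\|M^+(u)\|\le C|x_u(0)|^2$. Put $E(u)=\frac1{2\pi}\int\hat u^*\Omega\hat u\,d\omega$. By concavity,

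$$
\Phi_\infty-\Phi(M(u))\ge\operatorname{tr}\left[G_\infty(M_\infty-M(u))\right]=E(u)+\operatorname{tr}\left[G_\infty M^+(u)\right]\ge E(u).\tag{A5}
$$

Also, $b(s)=\prod_i(s+\bar\lambda_i)/(\lambda_i-s)$, so $|b|\le1$ in the left half plane. The product formula further gives $b(j\omega)=e^{j\vartheta(\omega)}$, where

$$
\vartheta'(\omega)=\sum_i\frac{2\sigma}{\sigma^2+(\omega-\operatorname{Im}\lambda_i)^2},\qquad|\vartheta''|\le Cn,\tag{A6}
$$

and

$$
|b(s)|\le e^{Cn|\operatorname{Re}s|}\qquad\text{for }|\operatorname{Re}s|\le\sigma/2.\tag{A7}
$$

**Proof of Theorem 3.** *Part 1.* The matrix $\Omega$ is positive definite except at finitely many frequencies, so $E(u)>0$. Since $\Phi_n$ is attained whenever it is finite, (A5) gives $\Phi_n<\Phi_\infty$.

By stability, $M$ extends continuously to all nonzero signals in $L_2(-\infty,0]$. Polynomials multiplied by $e^{\sigma t}$ are dense in that space. The information matrix of an optimal multisine truncated to $[-t_0,0]$ tends to $M_\infty$ as $t_0\to\infty$. Hence $\Phi_n\to\Phi_\infty$.

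Any limit point $M'$ of $M(u_n)$ satisfies $\Phi(M')=\Phi_\infty$ and $M'\preceq M''$ for some $M''\in\mathcal M$. Strict monotonicity of $\Phi$ and uniqueness of $M_\infty$ give $M'=M''=M_\infty$.

*Part 2.* Suppose that an optimal $u$ has $m_\xi\le n-2$. Then $u+\varepsilon\operatorname{Re}(\eta e^{\mu t})\in\mathcal U_n$ for every $\eta$, every $\mu$ on the line, and all small real $\varepsilon$. By Lemma 2(a), $z^TF(\mu)=0$ for all but finitely many such $\mu$, so $z=0$. Lemma 2(d) gives $m_\xi\le N$, and thus $\Phi_n\le\Phi_N<\Phi_\infty$. By Part 1, this is impossible for large $n$. The bound on the block size now follows from Theorem 1.

*Part 3.* Lemma 1 and the Cauchy–Schwarz inequality give $|\hat u(j\omega)|^2\le\vartheta'(\omega)$ when $\|u\|=1$. For simple points at least $d$ apart, (A6) bounds $\vartheta'$ by a constant depending only on $d$ and $\sigma$. A fixed small neighborhood of the zeros of $\det\Omega$ therefore carries at most half of the energy. Outside it, $\Omega\succeq2c_dI$ for some $c_d>0$, because $\Omega(\pm\infty)=\gamma_\infty I$. Inequality (A5) gives the claim. ◇

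**Proof of Theorem 4.** *Upper bound.* Fix $w\in\mathcal W$ and a symmetric probability measure $\nu$, and write $\tau_k=\tau_k(\nu)$. Choose $n$ points on the line, closed under conjugation, whose frequency distributions converge weakly to $\nu$. Form $p$, $b$ and $\vartheta$ from them. By (A6), for large $n$ there are frequencies

$$
\alpha_k^\pm=\omega_k\pm\frac{\pi+o(1)}{n\tau_k}\qquad\text{with}\qquad\vartheta(\alpha_k^\pm)=\vartheta(\omega_k)\pm\pi .
$$

Near the $\omega_k$, choose a smooth unit eigenvector $\eta(\omega)$ for the smallest eigenvalue of $\Omega$, with $\eta(-\omega)=\overline{\eta(\omega)}$. Define

$$
h_k(s)=c_k\frac{1+b(s)/b(j\omega_k)}{(s-j\alpha_k^-)(s-j\alpha_k^+)},\qquad
\hat u_k(s)=h_k(s)\left[\eta(\omega_k)-j(s-j\omega_k)\eta'(\omega_k)\right],
$$

where $c_k\ge0$ is chosen so that $\frac1{2\pi}\int|h_k(j\omega)|^2d\omega=w_k$. The poles $j\alpha_k^\pm$ cancel. Thus $\hat u=\sum_k\hat u_k$ is real and strictly proper, and $p\hat u$ is a polynomial.

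For $w_k>0$, Equation (A6) gives

$$
\frac{|h_k(j\omega_k+jy/n)|}{c_kn^2}\to\left|\frac{2\cos(\tau_ky/2)}{y^2-\pi^2/\tau_k^2}\right| .
$$

The left side is at most $C/(1+y^2)$. Indeed, the numerator of $h_k/c_k$ is bounded, is uniformly Lipschitz in $y$, and vanishes at both zeros of the denominator. The limit is even in $y$, and is proportional to the modulus of the Fourier transform of $\sin(\pi t/\tau_k)$ on $[-\tau_k,0]$.

By dominated convergence, $c_k=O(n^{-3/2})$. For the same reason, the measure $|h_k|^2d\omega/2\pi$ has first moment $o(1/n)$ about $\omega_k$, and second moment $(w_k\pi^2/\tau_k^2+o(1))/n^2$.

The quadratic form of $\Omega(\omega)$ on the vector $\eta(\omega_k)+(\omega-\omega_k)\eta'(\omega_k)$ equals $\kappa_k(\omega-\omega_k)^2+O(|\omega-\omega_k|^3)$ near $\omega_k$. It is at most $C(\omega-\omega_k)^2$ everywhere. The diagonal terms of $E(u)$ therefore sum to $(J(w,\nu)+o(1))/n^2$. First order Taylor expansion about $\omega_k$, with a globally quadratic remainder, shows likewise that the diagonal terms of $\|u\|^2$ sum to $1+o(1/n)$. Those of the integral defining $\widetilde M$ sum to $M_\infty+o(1/n)$.

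Outside a fixed neighborhood of $\omega_k$, the $L_2$ norm of $\hat u_k$ is $O(n^{-3/2})$. The cross terms are therefore $O(n^{-3/2})$ in $\|u\|^2$ and $\widetilde M$. They are $O(n^{-5/2})$ in $E$, because $\Omega^{1/2}\hat u_k$ has norm $O(1/n)$.

Finally, $x_u(0)=\int_{-\infty}^0e^{-A_st}B_su\,dt$ is a fixed linear combination of values and derivatives of $\hat u$ at the eigenvalues of $A_s$. Since $|b|\le1$ in the left half plane, $x_u(0)=O(n^{-3/2})$ and $M^+=O(n^{-3})$.

Hence $M(u)=M_\infty+o(1/n)$. Taylor expansion of $\Phi$ and the equality in (A5) give

$$
\Phi_\infty-\Phi(M(u))=\frac{J(w,\nu)+o(1)}{n^2}.
$$

It follows that $\limsup n^2(\Phi_\infty-\Phi_n)\le J_*$.

*Lower bound.* Let $u_n$ be optimal, with unit energy. From any subsequence, select a further one along which $\nu_n$ converges vaguely to a symmetric measure $\nu$ of mass at most 1. Write $\tau_k=\tau_k(\nu)$ and

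$$
f_{n,k}(y)=n^{-1/2}\hat u_n(j\omega_k+jy/n).
$$

The function $\hat u_n$ lies in the Hardy space of the left half plane, and $\hat u_n/b$ lies in that of the right half plane, with the same norm. Together with (A7), this bounds the area integrals of $|f_{n,k}|^2$ over compact subsets of the complex $y$ plane. By Montel's theorem, along a further subsequence, $f_{n,k}\to f_k$ locally uniformly and weakly in $L_2(\mathbb R)$.

By (A6), $b(j\omega_k+jy/n)/b(j\omega_k)\to e^{j\tau_ky}$ boundedly on $\mathbb R$. Hardy spaces are weakly closed. Thus $f_k$ lies in the Hardy space of the upper half plane, and $f_ke^{-j\tau_ky}$ in that of the lower half plane. By the Paley–Wiener theorem, $f_k$ is the Fourier transform of a function $\psi_k$ supported in $[-\tau_k,0]$.

The upper bound and (A5) give $E(u_n)=O(n^{-2})$. Also,

$$
\Omega(\omega)\succeq c\min\left\{1,\ \min_k(\omega-\omega_k)^2\right\}I.
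$$

For fixed $R$ and large $n$, the energy of $u_n$ at distance more than $R/n$ from all the $\omega_k$ is thus at most $C/R^2$. Consequently, the numbers $w_k=\|\psi_k\|^2$ sum to one. In particular $\nu\ne0$, so every $\tau_k$ is positive.

Since $E(u_n)\to0$, one has $\Omega(\omega_k)f_k=0$. Therefore $\widetilde M(u_n)\to\sum_kw_kM_{\omega_k,\eta_k}$. This limit belongs to $\mathcal M$ and is $\succeq M_\infty$, so it equals $M_\infty$. The weights are symmetric because $u_n$ is real. Hence $w\in\mathcal W$.

Fatou's lemma now gives

$$
\liminf n^2E(u_n)\ge\sum_k\frac{\kappa_k}{2\pi}\int y^2|f_k(y)|^2dy .
$$

Each $\psi_k$ therefore has a square integrable derivative on $\mathbb R$, and so vanishes at $-\tau_k$ and $0$. By Wirtinger's inequality, $\|\psi_k'\|^2\ge\pi^2w_k/\tau_k^2$. Thus

$$
\liminf n^2(\Phi_\infty-\Phi_n)\ge J(w,\nu)\ge\frac{J_*}{\nu(\mathbb R)^2}.
$$

Comparison with the upper bound gives $\nu(\mathbb R)=1$ and $J(w,\nu)=J_*$. As the initial subsequence was arbitrary, all assertions follow. ◇

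**Proof of Theorem 5.** It suffices to show that every sequence of optimal designs $u_n$, with $n\to\infty$, has a subsequence that satisfies the bound. Attach the subscript $n$ to the objects of Lemma 2. By Theorem 3 and Lemma 2(d), $\mathcal H_n\to\mathcal H_\infty$ and $z_n\ne0$ for large $n$. Rescale $u_n$ so that $|z_n|=1$, and pass to a subsequence along which $z_n\to z_\infty$. Form $\rho_\infty$, $\chi_\infty$ and $\varphi_\infty$ from $z_\infty$ and $\mathcal H_\infty$.

*Step 1: the right half plane spectral subspace of $\mathcal H_\infty$ contains no nonzero vector whose lower block is zero.* A vector in that subspace with zero lower block starts a trajectory $(x,q)$ of $\mathcal H_\infty$ that decays as $t\to-\infty$ and has $q(0)=0$. With $v=\gamma_\infty^{-1}B_s^Tq$,

$$
\dot x=A_sx+B_sv,\qquad\frac d{dt}(q^Tx)=\gamma_\infty|v|^2-x^TQ_\infty x .
$$

Integration over $(-\infty,0]$ and Parseval's identity give $0\ge E(v)$. Hence $v=0$, and then $x=0$.

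*Step 2: $\rho_\infty$ has poles only on the imaginary axis.* Let $P_n^-$, $P_n^0$ and $P_n^+$ be the spectral projections of $\mathcal H_n$ for the eigenvalues whose limits have negative, zero and positive real part, respectively. They converge to the corresponding projections of $\mathcal H_\infty$. For large $n$, the matrix $\mathcal H_n$ has no eigenvalue with real part $\pm\sigma$. Then $b_n(\mathcal H_n)$ is invertible, and Lemma 2(b) reads

$$
\begin{bmatrix}x_{u_n}(0)\\0\end{bmatrix}=-b_n(\mathcal H_n)\begin{bmatrix}0\\z_n\end{bmatrix}.\tag{A8}
$$

By tightness in Theorem 4, a fixed fraction of the points lies in a bounded set. Hence $|1/b_n|\le e^{-cn}$ on any fixed compact subset of the open right half plane. Apply Cauchy's formula on fixed contours, using (A7) on small circles around the imaginary eigenvalues. For every $\delta>0$ and large $n$, this gives

$$
\|b_n(\mathcal H_n)(P_n^-+P_n^0)\|\le C_\delta e^{\delta n},\qquad
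\|b_n(\mathcal H_n)^{-1}P_n^+\|\le Ce^{-cn},
$$

with $c$ independent of $\delta$.

By Step 1, the restriction of $P_n^-+P_n^0$ to vectors with zero lower block is bounded below, uniformly for large $n$. The first estimate and (A8) thus give $|x_{u_n}(0)|\le C_\delta e^{\delta n}$. Take $\delta<c$. The second estimate and (A8) then give

$$
P_\infty^+\begin{bmatrix}0\\z_\infty\end{bmatrix}=0.
$$

So $\rho_\infty$ has no pole in the open right half plane. Being even, it has none in the open left half plane either.

*Step 3: counting roots.* By a Schur complement, $\chi_\infty(j\omega)$ is a nonzero constant multiple of $|\det(j\omega I-A_s)|^2\det\Omega(\omega)$. Hence

$$
\chi_\infty=\chi_0\chi_1,\qquad\chi_0(s)=\prod_{k=1}^L(s-j\omega_k)^2,\qquad\deg\chi_1=2(N-L),
$$

and $\chi_1$ has no root on the imaginary axis. By Step 2, $a_0=\chi_0\rho_\infty$ is a polynomial. Equation (A4) becomes

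$$
\varphi_\infty(\omega)=\chi_1(\sigma+j\omega)\chi_1(\sigma-j\omega)\,\varphi_0(\omega),\qquad
\varphi_0(\omega)=\operatorname{Im}\left[a_0(\sigma+j\omega)\chi_0(\sigma-j\omega)\right].\tag{A9}
$$

The periodicity argument in the proof of Theorem 1 shows that $\varphi_\infty\not\equiv0$. The first two factors in (A9) have $4(N-L)$ roots, and none is real by the hypothesis on $\mathcal H_\infty$.

The coefficients of $\varphi_n$ converge to those of $\varphi_\infty$. By Hurwitz's theorem, $\varphi_n$ has at least $4(N-L)$ nonreal roots for large $n$, counted with multiplicity. Its degree is at most $4N-3$, so at most $4L-3$ of its roots are real. These include all the interpolation frequencies. ◇

**Proof of Corollary 1.** For symmetric $\nu$, both numbers $\tau_k(\nu)$ equal $\int V\,d\nu$, where

$$
V(\omega)=\frac\sigma{\sigma^2+(\omega-\omega_0)^2}+\frac\sigma{\sigma^2+(\omega+\omega_0)^2}.
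$$

Put

$$
\rho_a(s)=\frac{2(s^2-\omega_0^2)}{(s^2+\omega_0^2)^2},\qquad\rho_b(s)=\frac1{s^2+\omega_0^2}.
$$

Differentiation gives

$$
V'(\omega)=\operatorname{Im}\rho_a(\sigma+j\omega)
=\frac{4\sigma\omega\,(\varpi_*^2-\omega^2)(\omega^2+r^2+2\omega_0r)}{|(\sigma+j\omega)^2+\omega_0^2|^4}.\tag{A10}
$$

Thus $V$ is maximal exactly at $\pm\varpi_*$, where it equals $(r+\omega_0)/(2\sigma\omega_0)$. This gives the stated $J_*$. By Theorem 4, $\nu_n\to(\delta_{\varpi_*}+\delta_{-\varpi_*})/2$.

Continue along a subsequence as in the preceding proof. Some interpolation frequencies tend to $\varpi_*$, so $\operatorname{Im}\rho_\infty(\sigma+j\varpi_*)=0$. The function $\rho_\infty$ is even and strictly proper, with denominator $(s^2+\omega_0^2)^2$. It is therefore a real linear combination of $\rho_a$ and $\rho_b$. At $\sigma+j\varpi_*$, the value of $\rho_a$ is real, while that of $\rho_b$ is not. Hence $\rho_\infty=c\rho_a$. The constant is positive, because both functions are negative at $j\omega$ for large $\omega$.

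It follows that $\varphi_0$ is $c$ times the numerator in (A10), which has two nonreal roots. For large $n$, the polynomial $\varphi_n$ then has at least $4N-6$ nonreal roots, and so at most three real ones. These are $0$ and $\pm\varpi_n$, with $\varpi_n\to\varpi_*$.

Let $k\ge0$ be the multiplicity of the point $\sigma$. Suppose that $k\ge2$. Multiplying $\hat u_n$ by

$$
\frac{(s-\sigma)^2}{(s-\sigma)^2+\varepsilon},\qquad\varepsilon\ge0,
$$

keeps the design in $\mathcal U_n$. The tangent direction is $\hat v=-\hat u_n/(s-\sigma)^2$, and optimality requires $\ell(v)\le0$. But parts (a) and (c) of Lemma 2 give

$$
\ell(v)=\rho_n'(\sigma)\to\frac{4c\sigma(3\omega_0^2-\sigma^2)}{r^6}>0 .
$$

Hence $k\le1$ for large $n$.

By Theorem 3, the order is $n-1$ or $n$. Suppose that it is $n-1$. Then every direction $\hat v=\eta/(s-\sigma)^{k+1}$ with real $\eta$ is feasible, so Lemma 2(a) gives $z_n^TF(\sigma)=0$. By (1), the upper block of $(\sigma I-\mathcal H_n)^{-1}[\,0\;\;z_n^T\,]^T$ lies in the range of $F(\sigma)$. Therefore $\rho_n(\sigma)=0$. For large $n$ this contradicts $\rho_n(\sigma)\to c\rho_a(\sigma)\ne0$.

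The order is thus $n$. Together with $k\le1$, this gives the stated characteristic polynomial. ◇
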